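# The Waste of Symmetrically Fair Allocations of Indivisible Goods

Claude

*Autonomous unpublished manuscript*

## Abstract

A division of indivisible goods into $n$ bundles is *symmetrically envy free up to $c$ goods* (symEF$c$) if each of $n$ agents finds it envy free up to $c$ goods, whichever bundle they receive. Johnston and Kazachkov proved that two agents with additive valuations always have a symEF1 partition, and that three agents may not. We ask how many items must be discarded to restore existence, in the worst case over additive nonnegative valuations.

The answer for symEF1, and for symEF$c$ with any fixed $c\ge1$, is $2^{\Theta(n)}$. We construct instances with $\Omega((5/4)^n)$ items in which a symEF1 division cannot put two items in the same bundle. Conversely, discarding $O(n^3 3^n)$ items always suffices. We then determine, up to logarithmic factors, the best guarantee available when polynomially many items may be discarded: $c=\Omega(n^{1/4}/\log n)$ is necessary, and $c=O(n^{1/4}\log^{3/2}n)$ is sufficient. Without discarding, the best guarantee is known to be $c=\Theta(\sqrt n)$.

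## 1 Introduction & Preliminaries

Consider a food bank that packs one box for each of its $n$ clients (*agents*) and has no control over who takes which box. Every client should find the outcome fair, whichever box they end up with. Johnston and Kazachkov [JK24] formalized this goal by requiring every assignment of the boxes to be envy free up to one good (EF1). They called such a partition *symEF1*. They showed that one exists whenever an associated item graph is $n$-colorable, which is always the case for two agents. They also gave an instance with three agents and four items that has no symEF1 partition.

That instance, like its extension to $n$ agents and $n+1$ items, has an easy remedy: leave one item on the shelf. A similar remedy is very effective elsewhere in fair division. Even envy freeness up to *any* good can be achieved by donating fewer than $n$ items [CKMS21]. One might therefore hope that the two-agent theorem extends to any number of agents at the cost of a few leftovers. We study how many leftovers are needed.

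### 1.1 Contributions

Let $W_c(n)$ be the worst-case number of items that must be discarded to obtain a symEF$c$ division among $n$ agents with additive nonnegative valuations.

We begin in Section 2 with an encouraging special case. When values come from a rating scale with $M$ steps, discarding a number of items polynomial in $n$ and $\log M$ makes all bundles exactly equal. Section 3 shows that general valuations behave very differently, and Section 4 gives an upper bound that does not depend on the number of items. Together, Theorems 8 and 10 give, for $n\ge25$,
$$\left\lfloor \tfrac1{10}(5/4)^n\right\rfloor-n\;\le\;W_1(n)\;\le\;O(n^3\,3^n).$$
The growth remains exponential for every fixed $c$ (Proposition 9).

In Section 5, we ask how far fairness must be relaxed before the waste becomes polynomial. Theorem 11 shows that
$$W_c(n)\;\ge\;2^{\lfloor n^{1/4}/(19c)\rfloor}-36c^2n .$$
Theorem 15 shows that the exponent $1/4$ is correct: $W_c(n)=O(n^{11})$ once $c\ge Cn^{1/4}(\ln n)^{3/2}$, for an absolute constant $C$. Section 6 draws a consequence for social welfare, and Section 7 describes the remaining gaps.

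### 1.2 Notation

There are $n\ge2$ agents and $m$ items. Agent $i\in[n]$ has value $v_{ij}\in[0,1]$ for item $j\in[m]$, and $v_i(A)=\sum_{j\in A}v_{ij}$. For an integer $c\ge0$, let $v_i^{-c}(A)$ be the value of $A$ after agent $i$ removes their $c$ favorite items from it, or all of $A$ if $|A|\le c$. The function $v_i^{-c}$ is monotone under inclusion, and $v_i^{-c}(A\cup B)\le v_i^{-c}(A)+v_i(B)$.

**Definition 1.** A *partial allocation* consists of $n$ disjoint, possibly empty bundles $A_1,\dots,A_n\subseteq[m]$. Its *waste* is the number of items in no bundle. For an integer $c\ge1$, it is *symEF$c$* if
$$v_i(A_k)\ge v_i^{-c}(A_\ell)\qquad\text{for all } i,k,\ell\in[n].$$
We let $W_c(n)$ be the least $w$ such that every instance with $n$ agents, and any number of items, has a symEF$c$ partial allocation of waste at most $w$.

The quantity $W_c(n)$ is nonincreasing in $c$. In this notation, [JK24] proves $W_1(2)=0$ and $W_1(n)\ge1$ for $n\ge3$.

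Given disjoint *classes* of items $X_1,\dots,X_R$, a *transversal* is an element $x\in X_1\times\dots\times X_R$, which we also treat as a set of $R$ items.

We use two standard tail bounds. If $Y$ is a sum of $q$ independent $\{0,1\}$-valued variables and $\mathbb EY\le h$, then $\Pr(|Y-\mathbb EY|>D)$ is at most $2\exp(-2D^2/q)$ (Hoeffding) and at most $2\exp(-D^2/(2h+2D/3))$ (Bernstein).

### 1.3 Related Literature

A symEF$c$ partition is a *consensus $1/n$-division up to $c$ goods* in the sense of Manurangsi and Suksompong [MS22], who proved that one exists with $c=O(\sqrt n)$. Following progress by Caragiannis, Larsen, and Shyam [CLS25], Manurangsi and Meka [MM26] proved a matching lower bound. Hence the least $c$ with $W_c(n)=0$ is $\Theta(\sqrt n)$. The hard instances of [MM26] have $O(n^2)$ items, so they cannot force more than quadratic waste. Dupré la Tour [D26] gives related bounds for groups of agents. All of these results concern complete allocations.

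Discarding items has been studied for nonsymmetric fairness, both for existence [CKMS21] and as a computational problem [BBHKL22]. We are not aware of earlier work on the worst-case waste of symmetric fairness.

Our proofs borrow several ideas.

- Lemma 2 is a version of the sunflower argument of Erdős and Rado [ER60]. Erdős and Sárközy [ES92] used sunflowers to find disjoint sets with equal sums.
- The rounding in Lemma 3 is the linear-dependence method of Bárány and Grinberg [BG81].
- The set systems in Section 3 are cover-free families [EFF82]. Their list version, the random constant-weight construction, and its rate come from the theory of disjunctive list-decoding codes; see [DVPS14].
- The pruning in Theorem 10 resembles the same-type lemma of Bárány and Valtr [BV98].
- The pigeonhole step in Lemma 14 follows the partial coloring method [B81, S85].

## 2 Special Case: Little Waste Under Bounded Rating Scales

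We first show that, after a few items are discarded, the rest can be divided with an error much smaller than the value of the best item. This settles the case of bounded rating scales, and it is also the last step of both general upper bounds. The tool is a way of extracting disjoint sets from a large family of transversals.

**Lemma 2.** *Let $\lambda>1$, and let $X_1,\dots,X_R$ be disjoint classes of common size $N\ge\lambda nR$. Let $\mathcal F$ contain at least a fraction $\delta>0$ of the transversals. Then there is a set $J\subseteq[R]$ with $|J|\le\ln(1/\delta)/\ln\lambda$, and there are $x^1,\dots,x^n\in\mathcal F$ that agree in every coordinate of $J$ and are pairwise different in every other coordinate.*

*Proof.* Start with $J=\emptyset$. Suppose that an item in some class $X_a$, $a\notin J$, is used by at least a $1/(nR)$ fraction of the current family. Keep only the members using that item, and add $a$ to $J$. This multiplies the density of the family in $\prod_{a\notin J}X_a$ by at least $N/(nR)\ge\lambda$. Repeat while possible. Densities never exceed one, so $\delta\lambda^{|J|}\le1$.

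Now select members greedily. Fewer than $n$ selected members use at most $(n-1)R$ items outside the coordinates in $J$. Each of these items is used by less than a $1/(nR)$ fraction of the family, so some member avoids them all. ∎

Deleting the coordinates in $J$ leaves $n$ disjoint sets, called *petals*. Any additive function has the same differences on the petals as on $x^1,\dots,x^n$.

**Lemma 3.** *Let $0<\varepsilon\le1/2$. Let $G$ be a set of items, and let $\mu_1,\dots,\mu_n\ge0$ satisfy $v_{ij}\le\mu_i$ for all $i\in[n]$ and $j\in G$. Then all but $O(n^3\log^2(n/\varepsilon))$ items of $G$ can be divided into bundles $T_1,\dots,T_n$ with $|v_i(T_k)-v_i(T_\ell)|\le\varepsilon\mu_i$ for all $i,k,\ell$.*

*Proof.* An agent with $\mu_i=0$ imposes no condition. Rescale the other agents so that $\mu_i=1$. Set $\eta=\varepsilon/(2n^2)$, and choose an integer $R=O(n\log(n/\varepsilon))$ with $(R/\eta+1)^n<2^R$.

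Split any $2nR^2$ items of $G$ into $R$ classes of size $2nR$. The vector $(\lfloor v_i(x)/\eta\rfloor)_i$ takes fewer than $2^R$ values on transversals. Apply Lemma 2, with $\lambda=2$, to the transversals with the most common value. Then $|J|<R$, so we obtain $n$ nonempty petals whose values differ by at most $\eta$ for every agent. Call such a collection a *block*. Extract disjoint blocks until fewer than $2nR^2$ items remain, and discard the remainder.

Write block $b$ as $(S^b_k)_{k\in\mathbb Z_n}$, and let $V_i$ be agent $i$'s value for all the blocks together. Consider the system
$$y\ge0,\qquad \sum_{r\in\mathbb Z_n}y_{br}=1\ \text{ for all } b,\qquad \sum_{b,r}y_{br}\,v_i(S^b_{k+r})=V_i/n\ \text{ for all } i,k.$$
Setting every variable to $1/n$ is feasible. At a vertex of this polytope, the number of positive variables exceeds the number of blocks by at most $n^2$. Thus at most $n^2$ blocks have more than one positive variable.

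For each $b$, choose $r(b)$ with $y_{b,r(b)}>0$, and let $T_k=\bigcup_bS^b_{k+r(b)}$. Then $|v_i(T_k)-V_i/n|\le n^2\eta=\varepsilon/2$. ∎

**Proposition 4.** *If all values are multiples of $1/M$ for a positive integer $M$, then there is a partial allocation of waste $O(n^3\log^2(nM))$ in which each agent values all bundles equally.*

*Proof.* Apply Lemma 3 with $\mu_i=1$ and $\varepsilon=1/(2M)$. ∎

For general valuations, Lemma 3 does not give symEF1, because the items that are worth nearly $\mu_i$ may be exactly the discarded ones. It does, however, reduce the problem to building small bundles that are fair with a little room to spare.

**Corollary 5.** *Partition the items into $F$ and $G$, and let $\mu_1,\dots,\mu_n\ge0$ satisfy $v_{ij}\le\mu_i$ for all $i\in[n]$ and $j\in G$. Suppose that disjoint sets $H_1,\dots,H_n\subseteq F$ satisfy*
$$v_i(H_k)\ge v_i^{-c}(H_\ell)+n^{-5}\mu_i\qquad\text{for all } i,k,\ell. \tag{1}$$
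*Then there is a symEF$c$ partial allocation of waste at most $|F|+O(n^3\log^2n)$.*

*Proof.* Apply Lemma 3 to $G$ with $\varepsilon=n^{-5}$, and let $A_k=H_k\cup T_k$. Then
$$v_i^{-c}(A_\ell)\le v_i^{-c}(H_\ell)+v_i(T_\ell)\le v_i(H_k)+v_i(T_k)=v_i(A_k). \qquad ∎$$

## 3 Exponential Waste Is Unavoidable

The counterexample of [JK24] prevents any two items from sharing a bundle. We show that the same obstruction can hold for exponentially many items. Values will decrease so quickly that later items can never compensate for an earlier imbalance.

**Lemma 6.** *Let $m\ge n+1$ and $Z_1,\dots,Z_m\subseteq[n]$. Suppose that, for any two distinct items $g,h$, at most $n-2$ other items $f$ satisfy $Z_f\subseteq Z_g\cup Z_h$. Define*
$$v_{ij}=\begin{cases}0&\text{if } i\in Z_j,\\ 2^{-j}&\text{otherwise.}\end{cases}$$
*Then every bundle of every symEF1 partial allocation has at most one item.*

*Proof.* Suppose that some bundle has two items. Let $h$ be the smallest allocated item that is not the smallest in its bundle. Let $A$ be this bundle, and let $g<h$ be its smallest item. Each of the other $n-1$ bundles has at most one item smaller than $h$. Call these items *early*.

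Extend the early items to a set of $n-1$ items different from $g$ and $h$. By assumption, this set contains an item $f$ for which there is an agent $i\in Z_f\setminus(Z_g\cup Z_h)$. If $f$ is early, let $B$ be its bundle. Otherwise there are fewer than $n-1$ early items, and we let $B\ne A$ be a bundle with no early item.

In both cases, agent $i$ values $g$ and $h$ positively, and has zero value for $B\cap[h]$. Hence
$$v_i(B)\le\sum_{j=h+1}^m2^{-j}<2^{-h}\le v_i^{-1}(A),$$
and the partial allocation is not symEF1. ∎

**Example 7.** Let the agents be the nine points of the affine plane of order three, and let $Z_1,\dots,Z_{12}$ be its lines. Two lines cover at most two of the three points of another line. By Lemma 6, at least three of the twelve items must be discarded.

Random sets give much larger instances.

**Theorem 8.** *For every $n\ge25$, there is an instance with $m=\lfloor(5/4)^n/10\rfloor$ items in which every bundle of every symEF1 partial allocation has at most one item. In particular, $W_1(n)\ge m-n$.*

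*Proof.* For $n\ge25$, we have $m\ge n+1$. Since $\sum_r\binom nr4^{-r}=(5/4)^n$, some $r$ satisfies $\binom nr4^{-r}\ge(5/4)^n/(n+1)$. Choose $Z_1,\dots,Z_m$ independently and uniformly among the $r$-subsets of $[n]$.

Given $Z_g$ and $Z_h$, each other set lies in their union independently, with probability at most
$$\binom{2r}{r}\Big/\binom nr\le p:=(n+1)(4/5)^n.$$
As $mp\le(n+1)/10$, the hypothesis of Lemma 6 fails with probability at most
$$m^2\binom m{n-1}p^{n-1}\le m^2\left(\frac{e(n+1)}{10(n-1)}\right)^{n-1}\le\frac{(25/16)^n}{100}\,2^{-(n-1)}<1. \qquad ∎$$

The proof of Lemma 6 produces finitely many strict inequalities. The theorem therefore survives a small perturbation that makes all values positive and distinct. On the other hand, Proposition 4 shows that very finely graded values are necessary in any instance with exponential waste.

Allowing any constant number of removals does not change the order of the exponent.

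**Proposition 9.** *If $(m+1)^{2c+1}<\exp(n/2^{2c+1})$, then there is an instance with $n$ agents and $m$ items in which every bundle of every symEF$c$ partial allocation has at most $c$ items. Hence $W_c(n)\ge2^{\Omega(n)}$ for fixed $c$ and large $n$.*

*Proof.* Set each $v_{ij}$ to $2^{-j}$ or $0$ by an independent fair coin. Consider disjoint sets $S,T$ with $|S|=c+1$ and $|T|\le c$. A given agent is positive on all of $S$ and zero on all of $T$ with probability at least $2^{-(2c+1)}$. There are at most $(m+1)^{2c+1}$ pairs $(S,T)$, so in some instance every pair has such an agent.

Suppose that a bundle has more than $c$ items. Let $h$ be least such that some bundle $A$ has $c+1$ items in $[h]$, and let $B$ be any other bundle. The agent for the pair $(A\cap[h],B\cap[h])$ has $v_i(B)<2^{-h}\le v_i^{-c}(A)$. ∎

## 4 Exponential Waste Is Sufficient

It is not evident that $W_1(n)$ is finite, since discarding an agent's best items also reduces the envy that the agent tolerates. We reserve a class of good items for each agent. We then prune the classes until each agent sees one class lying above all the others. The item from that class will be the one the agent removes, so the remaining items only need to be balanced to within its value.

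**Theorem 10.** *For every $n\ge2$, we have $W_1(n)\le2n^33^n+O(n^3\log^2n)$.*

*Proof.* Let $L=2n^2$. If $m<nL3^n$, discard everything. Otherwise, let each agent $i$ in turn claim a class $X_i$ consisting of their $L3^n$ favorite unclaimed items. Let $G$ be the set of unclaimed items, and let $\mu_i$ be agent $i$'s largest value for an item of $G$, or zero if $G$ is empty. Every item of $X_i$ is worth at least $\mu_i$ to agent $i$. It suffices to find $n$ disjoint transversals that satisfy (1) with $c=1$.

*Pruning.* For $i=1,\dots,n$, sort each current class by decreasing value to agent $i$, and look at the last item in its top third. Let $\tau_i$ be the largest value of these $n$ items, attained in class $\pi(i)$. Keep the top third of $X_{\pi(i)}$ and the bottom two thirds of every other class.

The current $X_i$ takes part in this comparison, so $\tau_i\ge\mu_i$. At the end, agent $i$ values every item of $X_{\pi(i)}$ at least $\tau_i$, and every item of the other classes at most $\tau_i$. Moreover,
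$$|X_a|=L\,2^{d_a},\qquad\text{where } d_a=|\{i:\pi(i)\ne a\}|.$$
For a transversal $x$, let $s_i(x)=v_i(x\setminus X_{\pi(i)})$. Then
$$v_i(x)\ge s_i(x)+\tau_i\qquad\text{and}\qquad v_i^{-1}(x)\le s_i(x). \tag{2}$$
If $\tau_i=0$, then $\mu_i=0$ and $s_i\equiv0$, so (1) holds for agent $i$ automatically. From now on, we consider only agents with $\tau_i>0$.

*Coloring.* Given shifts $\theta_i\in[0,1)$, call $x$ *safe* if the fractional part of $s_i(x)/\tau_i+\theta_i$ is at most $1-1/(2n)$ for every $i$. Under uniformly random shifts, each $x$ is safe with probability at least $1/2$. Fix shifts for which at least half of the transversals are safe. Give $x$ the color
$$\chi(x)=\big(\lfloor s_i(x)/\tau_i+\theta_i\rfloor\big)_i .$$
Suppose that only coordinate $x_a$ varies. Entry $i$ of the color is constant if $\pi(i)=a$. Otherwise it takes at most two values, because $s_i$ varies by at most $\tau_i$. Thus at most $2^{d_a}$ colors occur.

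*Finding the bundles.* Suppose that no color has $n$ disjoint safe transversals. For each color $y$, let $C_y$ be the union of a maximal family of disjoint safe transversals of that color. Then $|C_y\cap X_a|\le n-1$ for all $a$, and every safe $x$ has a coordinate $a$ with $x_a\in C_{\chi(x)}$.

Once $a$ and the other coordinates are fixed, at most $2^{d_a}(n-1)$ of the $L2^{d_a}$ choices of $x_a$ satisfy $x_a\in C_{\chi(x)}$. The fraction of safe transversals is therefore at most $n(n-1)/L<1/2$, a contradiction.

So there are disjoint safe transversals $H_1,\dots,H_n$ of one color. They satisfy $|s_i(H_k)-s_i(H_\ell)|\le(1-1/(2n))\tau_i$. By (2),
$$v_i(H_k)\ge v_i^{-1}(H_\ell)+\frac{\tau_i}{2n}\ge v_i^{-1}(H_\ell)+n^{-5}\mu_i .$$
Corollary 5 completes the proof. ∎

## 5 The Best Guarantee with Polynomial Waste

We now allow $c$ to grow with $n$. The bound in Proposition 9 becomes trivial at $c=\Theta(\log n)$, while waste disappears at $c=\Theta(\sqrt n)$. We show that the transition to polynomial waste occurs at $c=n^{1/4}$, up to logarithmic factors.

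### 5.1 A Lower Bound from Many Time Scales

Think of the items as arranged in time. Each agent will value items within a window comparably, and will regard later windows as negligible. Different agents use different window lengths. However the retained items are spaced, some window contains about $c^2$ of them and has few before it. An agent who happens to ignore those earlier items is then likely to see an imbalance of more than $c$ items.

**Theorem 11.** *Let $c,s\ge1$ be integers with $n\ge(19cs)^4$. There is an instance with $n$ agents and $m=2^s$ items in which any two bundles of any symEF$c$ partial allocation together contain fewer than $36c^2$ items. Consequently, for all $n\ge2$ and $c\ge1$,*
$$W_c(n)\ge2^{\lfloor n^{1/4}/(19c)\rfloor}-36c^2n.$$

*Proof.* Let $t=36c^2$ and $p=1/(ts)$. For $0\le r\le s$, divide $[m]$ into consecutive *dyadic intervals* of length $2^r$, numbered $1,2,\dots$ from left to right.

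*The instance.* Generate the agents independently, each by the following independent choices.

1. Choose a *level* $r\in[s]$ uniformly.
2. Make each dyadic interval of length $2^r$ *active* with probability $p$.
3. *Like* each item with probability $1/2$.

A liked item in an active interval with number $z$ has value $(2m)^{-z}$. All other items have value zero.

A *pattern* is a tuple $(I,S,T,E)$ in which:

- $I$ is a dyadic interval of length at least two;
- $S,T\subseteq I$ are disjoint, with $t\le|S|+|T|\le2t$;
- $E$ is a set of at most $ts$ items preceding $I$.

The number of patterns is at most $2m(m+1)^{4t+ts}\le2^{12ts^2}$.

An agent *detects* the pattern if $I$ is one of their active intervals, all their intervals meeting $E$ are inactive, and their numbers of liked items in $S$ and $T$ differ by more than $c$. Up to a shift, this difference is binomial with at least $t$ fair trials. It takes any one value with probability at most $1/\sqrt t=1/(6c)$, so it lies in $[-c,c]$ with probability at most $1/2$. Each agent thus detects the pattern with probability at least
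$$\frac1s\cdot p\cdot(1-p)^{ts}\cdot\frac12\ge\frac1{8ts^2}.$$
We have $n\ge(19cs)^4\ge96t^2s^4$. The probability that some pattern goes undetected is therefore at most $2^{12ts^2}e^{-12ts^2}<1$. Fix an instance in which every pattern is detected.

*Finding a violation.* Let $A,B$ be disjoint with $|A|+|B|\ge t$. Call a dyadic interval *crowded* if it contains at least $t$ items of $A\cup B$. The interval $[m]$ is crowded. Among the crowded intervals with the smallest right endpoint, let $I$ be the shortest.

The interval $I$ is not a singleton and neither of its halves is crowded, so it contains between $t$ and $2t$ items of $A\cup B$. The items preceding $I$ form a union of at most $s$ dyadic intervals, none of which is crowded. Hence the set $E$ of items of $A\cup B$ preceding $I$ has size at most $ts$.

Let agent $i$ detect $(I,A\cap I,B\cap I,E)$. By symmetry, suppose that they like $u$ items of $B\cap I$ and at least $u+c+1$ items of $A\cap I$. Let $w>0$ be their value for a liked item of $I$. Items of $E$ are worth zero to them, and each item after $I$ is worth at most $w/(2m)$. Therefore
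$$v_i(B)\le uw+\frac w2<(u+1)w\le v_i^{-c}(A).$$
So $A$ and $B$ cannot both be bundles of a symEF$c$ partial allocation.

The bound on $W_c(n)$ follows by taking $s=\lfloor n^{1/4}/(19c)\rfloor$. It is trivial if this number is zero. ∎

### 5.2 Layers and Large Items

We turn to the matching upper bound. The difficulty comes from items that are far more valuable to an agent than anything available later. Set
$$h=\lceil\sqrt n\,\rceil,\qquad N=n^5 .$$
If many items have this property for $h$ agents at once, then we can use them to protect many agents with few items. About $n/h$ items per bundle suffice in total, and they cause an imbalance of about $\sqrt{n/h}$. Otherwise, almost every item has this property for fewer than $h$ unprotected agents, and we can achieve an imbalance of about $\sqrt h$. Our choice of $h$ equates the two.

In Sections 5.2–5.4, we assume that $n$ exceeds a suitable absolute constant and that $m\ge(n+1)n^{10}$. Form disjoint *layers* $U^1,\dots,U^{n+1}$ in order. To form $U^t$, each agent $i$ in turn claims a set $U^t_i$ of their $n^9$ favorite unclaimed items.

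Let $\mu_i^t$ be agent $i$'s largest value for an item outside $U^1\cup\dots\cup U^t$, or zero if there is none. Then $\mu^t_i$ is nonincreasing in $t$, and every item of $U_i^t$ is worth at least $\mu_i^t$ to agent $i$. An item $j\in U^t$ is *large* for agent $i$ if
$$v_{ij}>n^9\mu_i^t .$$

Sets $S_1,\dots,S_n$ are *$d$-close* for agent $i$ if, for every $\theta\ge0$, the numbers of items worth more than $\theta$ to $i$ in any two of the sets differ by at most $d$. Closeness parameters add under disjoint unions.

**Lemma 12.** *If $b$ is a nonnegative integer and $S_1,\dots,S_n$ are $b$-close for agent $i$, then $v_i^{-b}(S_\ell)\le v_i(S_k)$ for all $k,\ell$.*

*Proof.* After its $b$ best items are removed, $S_\ell$ has at most as many items worth more than $\theta$ as $S_k$ does. Integrate over $\theta\ge0$. ∎

### 5.3 Protecting Agents with Popular Items

**Lemma 13.** *There are an index $t^*\le n+1$, a set $\mathcal E$ of agents, and disjoint sets $P_1,\dots,P_n\subseteq\bigcup_{t<t^*}U^t$, each of size at most $n$, with the following properties.*

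- *(a) Fewer than $N$ items of $U^{t^*}$ are large for $h$ or more agents of $\mathcal E$.*
- *(b) For each $i\notin\mathcal E$, there is $t(i)<t^*$ such that every $P_k$ contains an item of $U^{t(i)}$ that is large for $i$.*
- *(c) The sets $P_1,\dots,P_n$ are $d$-close for every agent, where $d=O(n^{1/4}\log^{3/2}n)$.*

*Proof.* Start with $\mathcal E=[n]$, and examine the layers in order. Call an item of the current layer *popular* if it is large for at least $h$ agents of the current set $\mathcal E$. If $U^t$ has fewer than $N$ popular items, stop with $t^*=t$. This gives (a).

Otherwise, let $X^t$ be a set of $N$ popular items of $U^t$. For $i\in\mathcal E$, let $f_i$ be the fraction of $X^t$ that is large for $i$, so that $\sum_{i\in\mathcal E}f_i\ge h$. Put $\Lambda=1+\ln n\ge\sum_{r\le n}1/r$. For some $r_t\ge1$, the $r_t$-th largest $f_i$ is at least $h/(r_t\Lambda)$, since otherwise the sum would be less than $h$. Remove the $r_t$ agents with the largest $f_i$ from $\mathcal E$, and set $t(i)=t$ for each of them. Define
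$$q_t=\left\lceil\frac{3r_t\Lambda\ln n}{h}\right\rceil\le\frac{4r_t\Lambda\ln n}{h}.$$
The inequality uses $r_t\Lambda/h\ge1$, which follows from $f_i\le1$.

Each step removes an agent, so the process stops by layer $n+1$. Since $\sum_tr_t\le n$,
$$q:=\sum_{t<t^*}q_t=O(\sqrt n\log^2n),$$
and in particular $q\le n$. If $q=0$, take all $P_k$ empty. Otherwise, form each $P_k$ by drawing $q_t$ items from $X^t$ for each $t<t^*$, with all draws uniform and independent.

Some item is drawn twice with probability at most $(nq)^2/N\le1/n$. Property (b) fails with probability at most $n^2e^{-3\ln n}=1/n$.

For (c), an agent's thresholds $\theta$ define at most $nN+1\le2n^6$ different subsets of $\bigcup_tX^t$. The number of draws for $P_k$ that land in a given subset has a mean that does not depend on $k$. By Hoeffding's inequality, it deviates from this mean by more than $3\sqrt{q\ln n}$ with probability at most $2n^{-18}$. We take a union bound over agents, subsets, and bundles. With positive probability, the sets are disjoint, (b) holds, and (c) holds with $d=6\sqrt{q\ln n}$. ∎

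### 5.4 Balancing the Remaining Agents

Fix the outcome of Lemma 13, and write $\mu_i=\mu_i^{t^*}$. For the agents of $\mathcal E$, we balance large items approximately by rank, and all other items almost exactly by value.

**Lemma 14.** *There are disjoint sets $Q_1,\dots,Q_n\subseteq U^{t^*}$, each of size at most $2n^3$, with the following properties for every $i\in\mathcal E$.*

- *(a) Every $Q_k$ contains an item of $U_i^{t^*}$.*
- *(b) The sets $\{j\in Q_k: j\text{ is large for } i\}$, for $k\in[n]$, are $d'$-close for $i$, where $d'=O(n^{1/4}\log^{3/2}n)$.*
- *(c) If $u_i(S)$ denotes agent $i$'s value for the items of $S$ that are not large for $i$, then $|u_i(Q_k)-u_i(Q_\ell)|\le n^{-5}\mu_i$ for all $k,\ell$.*

*Proof.* Set aside the fewer than $N$ items described in Lemma 13(a). We build the sets in rounds, starting from empty sets. Let $I\subseteq\mathcal E$ be the set of agents for whom (a) does not yet hold. Each round will at least halve $|I|$, so there are at most $1+\log_2n\le n$ rounds.

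In a round, take $n^2$ disjoint classes of $N$ fresh items from $U_i^{t^*}$ for each $i\in I$. Enough items are available, since $N+n\cdot n^2N\le n^9$. The number of classes is $R=n^2|I|$, so $n^2\le R\le n^3$.

*Regular transversals.* For every $i\in\mathcal E$, list the items of these classes that are large for $i$, in nonincreasing order of value. Each item appears in fewer than $h$ lists, so the total length of the lists is at most $hRN$. Cut each list into consecutive *segments* of $hN$ items, the last of which may be shorter. There are at most $R$ full segments in all.

Let $D=6\sqrt{h\ln n}$, which is at most $h$ for large $n$. Call a transversal $x$ *regular* if
$$\big|\,|x\cap Y|-|Y|/N\,\big|\le D$$
for every initial part $Y$ of every segment, including the whole segment. For a uniformly random $x$, the count $|x\cap Y|$ is a sum of independent indicators with mean $|Y|/N\le h$. By Bernstein's inequality, a given $Y$ fails with probability at most $2e^{-D^2/(3h)}=2n^{-12}$. There are at most $hRN\le n^9$ nonempty sets $Y$, so at least half of all transversals are regular.

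*Signatures.* For a regular $x$, let $e_i(y)$ be the number of items of $x$ among the first $y$ entries of list $i$, minus $y/N$. The *signature* of $x$ records:

1. the integer $\lfloor e_i(y)/D\rfloor$ at the end $y$ of every full segment of every list $i$;
2. the integer $\lfloor u_i(x)/(n^{-6}\mu_i)\rfloor$ for every $i\in\mathcal E$ with $\mu_i>0$.

If $\mu_i=0$, then $u_i$ vanishes on this layer and there is nothing to record.

Along a list, $e_i(0)=0$, and by regularity each recorded integer is within one of its predecessor. The first part of the signature thus has at most $3^R$ possibilities. Since $u_i(x)\le Rn^9\mu_i\le n^{12}\mu_i$, the second part has at most $n^{19n}$ possibilities.

Hence the regular transversals with some one signature make up a fraction $\delta\ge\frac12\,3^{-R}n^{-19n}$ of all transversals. As $N\ge n\cdot nR$, we may apply Lemma 2 to them with $\lambda=n$. Using $R\ge n^2$ and that $n$ is large, we get
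$$|J|\le\frac{R\ln3+\ln2}{\ln n}+19n\le\frac R2 .$$
Add the $k$-th petal to $Q_k$. At most half of the agents of $I$ have all $n^2$ of their classes in $J$. Property (a) now holds for all the others, so $|I|$ is at least halved.

*Accumulated error.* Consider two regular transversals with the same signature. Their values under $u_i$ differ by at most $n^{-6}\mu_i$. Their counts in a prefix of list $i$ differ by at most $3D$: at most $D$ up to the end of the last full segment in the prefix, and at most $2D$ after it. The same bounds hold for the petals.

The large items worth more than a given $\theta$ form a prefix of the list. Summing over the rounds therefore gives (b) with $d'=3D(1+\log_2n)$, and it also gives (c). Finally, $|Q_k|$ is at most the sum of $R$ over all rounds, which is at most $2n^3$. ∎

### 5.5 Combining the Two Stages

**Theorem 15.** *There is an absolute constant $C$ such that $W_c(n)=O(n^{11})$ for all $n\ge2$ and all integers $c\ge Cn^{1/4}(\ln n)^{3/2}$.*

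*Proof.* Theorem 10 covers bounded $n$. If $m<(n+1)n^{10}$, we discard everything. Otherwise, take the sets from Lemmas 13 and 14, and let $H_k=P_k\cup Q_k$ and $b=\lceil d+d'\rceil$.

Since $|H_\ell|\le n^4$, removing one more favorite item removes at least an $n^{-4}$ fraction of the remaining value. Thus, for any $\beta\ge0$,
$$v_i^{-b}(H_\ell)\le v_i(H_k)+\beta\quad\Longrightarrow\quad v_i(H_k)-v_i^{-(b+1)}(H_\ell)\ge n^{-4}v_i(H_k)-\beta. \tag{3}$$
We use this to verify (1) with $c=b+1$.

Let $i\in\mathcal E$. The sets obtained by adding to $P_k$ the items of $Q_k$ that are large for $i$ are $b$-close for $i$. By Lemmas 12 and 14(c), the premise of (3) holds with $\beta=n^{-5}\mu_i$. Lemma 14(a) gives $v_i(H_k)\ge\mu_i$. So the difference in (3) is at least $(n^{-4}-n^{-5})\mu_i\ge n^{-5}\mu_i$.

Let $i\notin\mathcal E$, and put $\nu=\mu_i^{t(i)}\ge\mu_i$. Layer $t^*$ comes after layer $t(i)$, so $v_i(Q_\ell)\le n^4\nu$. By Lemmas 12 and 13(c), the premise of (3) holds with $\beta=n^4\nu$. Lemma 13(b) gives $v_i(H_k)\ge n^9\nu$. So the difference in (3) is at least $(n^5-n^4)\nu\ge n^{-5}\mu_i$.

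Apply Corollary 5 with $F=U^1\cup\dots\cup U^{t^*}$. We obtain a symEF$(b+1)$ partial allocation of waste at most $(n+1)n^{10}+O(n^3\log^2n)$, where $b+1=O(n^{1/4}\log^{3/2}n)$. ∎

**Corollary 16.** *Fix $K\ge12$, and let $c_K(n)$ be the least $c$ with $W_c(n)\le n^K$. As $n\to\infty$,*
$$\Omega\!\left(n^{1/4}/\log n\right)\le c_K(n)\le O\!\left(n^{1/4}\log^{3/2}n\right).$$

*Proof.* The upper bound is Theorem 15. If $c\le n^{1/4}$ and $W_c(n)\le n^K$, then Theorem 11 gives $2^{\lfloor n^{1/4}/(19c)\rfloor}\le n^K+36n^{3/2}$. Hence $n^{1/4}/c=O(\log n)$. ∎

## 6 Relationship with Social Welfare

Johnston and Kazachkov observe that symmetry can reduce welfare. The items discarded in Theorem 8 are of little value to anyone, but one additional agent makes their loss costly. Here, *social welfare* is the sum of the agents' values for their assigned bundles, with item values in $[0,1]$ and no normalization of totals.

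**Proposition 17.** *For $n\ge26$, there is an instance in which some complete EF1 allocation has social welfare $2^{\Omega(n)}$, while every symEF1 partial allocation has social welfare at most $n$ under every assignment.*

*Proof.* Take the instance of Theorem 8 for $n-1$ agents, and add an agent who values every item at $1$. Any $n-1$ bundles of a symEF1 partial allocation are symEF1 for the original agents. So every bundle has at most one item, and the welfare is at most $n$. A round-robin allocation is EF1 and gives the new agent value at least $\lfloor m/n\rfloor=2^{\Omega(n)}$. ∎

## 7 Conclusion

For additive valuations, the two-agent existence theorem of [JK24] extends to any number of agents if items may be discarded, but the worst-case waste is exponential in $n$. Polynomial waste improves the best possible guarantee from order $\sqrt n$ goods to $n^{1/4}$ goods, up to logarithmic factors, and no further.

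Several gaps remain. We have not optimized the waste in Theorem 15, and the logarithmic factors in Corollary 16 do not match. For $c=n^\gamma$ with $0<\gamma<1/4$, we know that $W_c(n)$ is at least $2^{\Omega(n^{1/4-\gamma})}$ and at most $2^{O(n)}$, but we do not know its order of growth. For symEF1, we have only placed the base of the exponential between $5/4$ and $3$.

**Conjecture 18.** *The limit of $W_1(n)^{1/n}$ as $n\to\infty$ exists and is less than $3$.*
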